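# A Short Proof of the Dependence Stability Bound for Relational Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relational classification (RC) learns from objects whose attributes and labels are correlated. Wang, He, Fang and Zhang bounded the true risk of an RC model in terms of its VC dimension and dependence stability. We give a short proof of their bound. We replace the objects one at a time by independent copies inside a single exponential moment, and symmetrize only afterwards. Apart from Jensen's and Markov's inequalities, the only result used is Sauer's lemma. The proof halves both error terms and removes four parameters. The published statement has a sign error and leaves its sampling assumption implicit. We correct the sign, state the assumption, and show by counterexamples why both steps are needed.

**Keywords:** *Relational Classification, Dependence Stability, VC Dimension, Replacement Method*

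## 1. Introduction

In relational data, linked objects tend to have similar labels. Models such as Markov logic networks [1] exploit this correlation, but it puts them outside the learning theory for independent samples. Dhurandhar and Dobra [2, 3] described the correlation by a number $k$ of independent subsets and a dependence strength $d$, and bounded the deviation of a single classifier. Wang, He, Fang and Zhang [4, Theorem 2] gave a bound that is uniform over a class of limited VC dimension.

The argument in [4] starts from the concentration inequality of [2, 3]. It then bounds the variances of $k$ and $d$, separates the events on which they are atypical, and develops a symmetrization lemma for dependent data. Finally it substitutes the growth function for the size of the class, a step that is not justified there for dependent samples.

In this paper we remove the dependence first. Replacing one object by an independent copy costs a factor that can be computed in one line, and after $N$ replacements the classical counting argument applies. The inequality of [2, 3], the variance bounds, the atypical events and the dependent symmetrization are all unnecessary.

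The ingredients are known. Replacement is Lindeberg's method [5]. Symmetrization is due to Vapnik and Chervonenkis [6], and its exponential form appears, for example, in [7]. The closest comparisons with independent samples that we know are the Berbee-type coupling in [8, Lemma 2.4] and the approximation theorem of Lampert, Ralaivola and Zimin [9]. Chen, Liang and Wang [10] also replace single observations, within a longer proof of sharp VC rates under Dobrushin's condition, which is not assumed here. Lauer [11, Theorem 3] states the classical VC bound for arbitrary dependent samples. That statement cannot hold in full generality: if all labels equal one fair bit, some constant classifier has empirical risk $0$ and true risk $1/2$.

Theorem 2 of [4] is false as printed, because its term $-\ln B$ has the wrong sign. We prove the inequality with which its proof ends [4, Section 8.4], and this implies the statement with the sign corrected. The sampling assumption can also be read in several ways. Our proof covers three readings (Sections 2.2 and 5.1), and Section 5.2 refutes two broader ones.

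## 2. Preliminaries

This section fixes the notation and states the sampling assumption.

### 2.1. Set up

The sample $z=(z_1,\dots,z_N)$ consists of objects $z_i=(x_i,y_i)\in X\times\{0,1\}$, where $X$ is a standard Borel space. Let $P_i$ be the law of $z_i$. These laws need not be equal.

As in [4], $\Theta$ is a finite set of classifiers, whose size will not enter the bound. A classifier $M$ predicts $M(i,x_i)\in\{0,1\}$ for object $i$. This includes the form $M(x_i)$ used for the empirical risk in [4]. Any features of related objects that the classifier reads are counted as part of $x_i$. The loss $L$ is normalized to $[0,1]$, and we write

$$\ell_i^M(z_i)=L(y_i,M(i,x_i)),\qquad \hat R(M)=\frac1N\sum_{i=1}^N\ell_i^M(z_i),\qquad R(M)=E\hat R(M).$$

### 2.2. Dependence Measures

In [4, Theorem 1], the objects are drawn sequentially, fall into $k$ independent subsets, and satisfy

$$E[Z_i\mid\text{past}]=\frac{d}{i-1}\sum_{j<i}Z_j+(1-d)E[Z_i]+\varepsilon_i,\qquad |\varepsilon_i|\le\varepsilon\quad(i\ge2).\tag{1}$$

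Here $d\in[0,1]$, and $\varepsilon$ allows for error in the model. Since objects cannot be averaged directly, we read (1) as a statement about their laws: it holds with $Z_i=\mathbf 1\{z_i\in A\}$ for each measurable set $A$.

Let $Q_i$ be the conditional law of $z_i$ given $z_1,\dots,z_{i-1}$, and define the random variables

$$\eta_i=\sup_A|Q_i(A)-P_i(A)|,\qquad S=\sum_{i=1}^N\eta_i .$$

For variables in $[0,1]$, formula (1) places the conditional mean within $d+\varepsilon$ of the mean. This remains true if the average in (1) is taken only within the subset of object $i$. Also, the first object of each independent subset is independent of all earlier objects. Hence, almost surely,

$$\eta_i\le d+\varepsilon\ \text{ for all } i,\qquad \eta_i=0\ \text{ for at least } k \text{ indices}.\tag{2}$$

We assume only (2), in which $k$ and $d$ may depend on the sample and on the model.

## 3. Dependence Stability of RC Models

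In [4], an RC model builds a graph on the objects. The measure $k$ is identified with the number of components of this graph, and $d$ with the autocorrelation of the predictions within the components.

**Definition 1** ([4]). The class $\Theta$ has *dependence stability* $\{s_k,e_k,s_d,e_d\}$ if the following hold for every model and every input.

- $k\ge e_kN$ and $d\le e_d$.
- Changing one input coordinate changes $k$ and $d$ by at most fixed positive multiples of $s_k/\sqrt N$ and $s_d/\sqrt N$, respectively.

From the second condition we need only $s_k,s_d\ge0$. The first condition and (2) give

$$S\le N(1-e_k)(e_d+\varepsilon)\quad\text{almost surely}.\tag{3}$$

The dependence enters the bound only through (3).

## 4. Generalization Bounds

We first compare the sample with an independent one, and then state the learning bound. The proofs are in the Appendix.

### 4.1. Comparison Inequality

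Let $z'=(z'_1,\dots,z'_N)$ be independent of $z$, with independent coordinates $z_i'\sim P_i$.

**Lemma 1.** *Let $\Phi$ be a measurable real function that changes by at most $1$ when one of its $N$ arguments changes. For $0<t\le1$,*

$$E\,e^{t(\Phi(z)-2S)}\le E\,e^{t\Phi(z')}.$$

### 4.2. Dependence Stability Learning Bounds

**Definition 2.** The VC dimension $d_\Theta$ is the largest size of a set of points $(i,x)$ on which $\Theta$ realizes every binary pattern.

We work in the usual range $1\le d_\Theta\le2N$. In this range, Sauer's lemma [12] states that the number of patterns that $\Theta$ realizes on any $2N$ points is at most

$$\Gamma=(2eN/d_\Theta)^{d_\Theta}.$$

**Theorem 1.** *Suppose that the sample satisfies (2) and $\Theta$ has dependence stability $\{s_k,e_k,s_d,e_d\}$, or merely that (3) holds. Let $0<\delta<1$. With probability at least $1-\delta$, every $M\in\Theta$ satisfies*

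$$R(M)\le\hat R(M)+\sqrt{\frac2N\Big\{d_\Theta\ln\frac{2eN}{d_\Theta}-\ln\delta\Big\}}+2(1-e_k)(e_d+\varepsilon).\tag{4}$$

*In particular, on the same event and for all $\delta_k,\delta_d>0$,*

$$\begin{aligned}R(M)\le\hat R(M)&+\frac4N\sqrt{\frac N2\Big\{\ln2+d_\Theta\ln\frac{2eN}{d_\Theta}-\ln\delta\Big\}}\\&+\frac4N\Big[N-e_kN+s_k\sqrt{\frac1{2\delta_k}}\Big]\Big[e_d+s_d\sqrt{\frac1{2\delta_d}}+\varepsilon\Big].\end{aligned}\tag{5}$$

*If $\delta_k,\delta_d<1$ and $B=\dfrac{(1-\delta_k)(1-\delta_d)}{\delta+\delta_k\delta_d-\delta_d-\delta_k}>0$, then (5) also holds with $+\ln B$ in place of $-\ln\delta$.*

Inequality (5) is the bound of [4]. The stronger inequality (4) does not involve $s_k$, $s_d$, $\delta_k$ or $\delta_d$.

To prove the theorem, we apply Lemma 1 to the largest deviation

$$\Phi(u)=\max_{M\in\Theta}\Big\{NR(M)-\sum_{i=1}^N\ell_i^M(u_i)\Big\}.\tag{6}$$

The second lemma handles the resulting independent sample.

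**Lemma 2.** *For the function (6) and every $t>0$, we have $E\,e^{t\Phi(z')}\le\Gamma e^{Nt^2/2}$.*

## 5. Feasibility Analysis

This section examines the other readings of [4]. It is not needed for the proof of Theorem 1.

### 5.1. Further Settings Covered by the Bound

One may wish to impose (1) only on the losses. Theorem 1 still applies in the following two settings.

- **Collective classifiers with given attributes.** Fix $x\in X^N$, and take all probabilities and risks conditionally on $x$. Any map $M:X^N\to\{0,1\}^N$ is then allowed, because $M(x)_i$ is a function of $i$. Its 0–1 loss $Z_i$ at object $i$ is either $y_i$ or $1-y_i$, so $\eta_i=|E[Z_i\mid\text{past}]-E[Z_i]|$. With $k$ independent subsets, (2) therefore follows from (1) for the 0–1 losses of a single classifier.

- **Classifiers $M(x_i)$ with the formula for $d$ used in [4].** That formula is
$$d=\frac1{k\ln2}\sum_{j=1}^kKL(p_j\,\|\,q),\tag{7}$$
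where $p_j$ is the empirical law of the predictions in subset $j$ and $q$ is uniform on $\{0,1\}$. On a constant input every $p_j$ is a point mass, so Definition 1 forces $e_d\ge1$. Since $\eta_i\le1$, inequality (3) follows from the independence of the subsets alone.

### 5.2. Limits of the Bound

The next proposition shows that the sign must be corrected, and that neither our reading of (1) nor our convention on $x_i$ can simply be dropped.

**Proposition 1.** *Inequality (5) is false with $-\ln B$ in place of $-\ln\delta$, even for i.i.d. objects. Moreover, (5) itself can fail for a class with $d_\Theta=1$ and dependence stability $\{0,1/N,0,0\}$, with $d$ given by (7), although the losses of every classifier satisfy (1) with $d=\varepsilon=0$. This happens in each of two situations:*

*(i) the attributes are random, and on the sample each prediction is a function of $(i,x_i)$;*

*(ii) the objects are i.i.d., and the predictions read random attributes of other objects.*

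Parts (i) and (ii) adapt the familiar binary search example that separates the VC dimension from sequential complexity [13, 14].

## 6. Conclusion

The dependence stability bound follows from one exponential moment. Dependence is paid for object by object, and the VC dimension is used only on an independent sample. Of the four stability parameters, only $e_k$ and $e_d$ are needed for the guarantee.

## 7. Appendix

### 7.1. A. Proof of Lemma 1

For $0\le i\le N$, put

$$H_i=\exp\Big\{t\Phi(z_1,\dots,z_i,z'_{i+1},\dots,z'_N)-2t\sum_{j\le i}\eta_j\Big\}.$$

Fix $i\ge1$ and condition on $z_1,\dots,z_{i-1},z'_{i+1},\dots,z'_N$. Then $\eta_1,\dots,\eta_i$ are fixed, $z_i$ has law $Q_i$, and $z_i'$ has law $P_i$. Let $g$ be $e^{t\Phi}$ as a function of its $i$th argument, and let $m=\inf g$. Since $t\le1$, we have $m\le g\le me^t\le m+2tm$. The integrals of $g$ under two laws differ by at most their total variation distance times the oscillation of $g$, so

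$$\int g\,dQ_i\le\int g\,dP_i+2tm\eta_i\le e^{2t\eta_i}\int g\,dP_i .$$

Thus $EH_i\le EH_{i-1}$. It follows that $EH_N\le EH_0$, which is the claim. ∎

### 7.2. B. Proof of Lemma 2

Let $z''$ be an independent copy of $z'$, and put $a_i^M=\ell_i^M(z''_i)-\ell_i^M(z'_i)\in[-1,1]$. Let $\sigma_1,\dots,\sigma_N$ be independent fair signs, independent of both samples. Then

$$E\,e^{t\Phi(z')}\le E\max_Me^{t\sum_ia_i^M}=E\max_Me^{t\sum_i\sigma_ia_i^M}.$$

The inequality is Jensen's, since $NR(M)=E\sum_i\ell_i^M(z''_i)$. The equality holds because exchanging $z'_i$ and $z''_i$ preserves the joint law of the two samples.

Given $z'$ and $z''$, Sauer's lemma leaves at most $\Gamma$ distinct vectors $a^M$. Bound the maximum by the sum over these vectors. Averaged over the signs, each term equals $\prod_i\cosh(ta_i^M)\le e^{Nt^2/2}$. ∎

### 7.3. C. Proof of Theorem 1

Let $t=\sqrt{(2/N)\ln(\Gamma/\delta)}$. If $t>1$, then (4) holds because $R-\hat R\le1$. Suppose that $t\le1$. The losses lie in $[0,1]$, so Lemma 1 applies to (6). Markov's inequality and the two lemmas give

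$$P\{\Phi(z)-2S>Nt\}\le e^{-Nt^2}\,\Gamma e^{Nt^2/2}=\delta .$$

Outside this event, $R(M)-\hat R(M)\le t+2S/N$ for every $M$. By (3), this proves (4).

The two error terms in (5) are at least $2t$ and $4(1-e_k)(e_d+\varepsilon)$, so (5) follows. Finally,

$$\frac1B=1-\frac{1-\delta}{(1-\delta_k)(1-\delta_d)}\le\delta,$$

so $\ln B\ge-\ln\delta$. ∎

### 7.4. D. Proof of Proposition 1

Throughout, the labels are independent fair bits and $L$ is the 0–1 loss.

For the sign, take $N$ odd, constant attributes, the two constant classifiers and the graph with no edges. Then $d_\Theta=1$, $e_k=1$ and $s_k=0$, so the last term of (5) vanishes. Choose $\delta_k=\delta_d=1/2$ and $\delta=3/4+1/(16eN)<1$. Then $B=4eN$, and the square root with $-\ln B$ vanishes too. The printed bound thus asserts that, with positive probability, $R\le\hat R$ for both classifiers. But one of them always has $\hat R<1/2=R$.

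For (i) and (ii), let $N=2n$, order $\{0,1\}^n$ lexicographically, and put

$$w_j=(y_1,\dots,y_{j-1},1,0,\dots,0)\in\{0,1\}^n\qquad(1\le j\le n).$$

For $\theta\in\{0,1\}^n$, the classifier $M_\theta$ predicts $\mathbf 1\{\theta\ge w_j\}$ at object $j$ and the opposite label at object $n+j$. It obtains $w_j$ from its input as follows.

- In (i), it reads $w_j$ from $x_j$, and the sample has $x_j=x_{n+j}=w_j$.
- In (ii), it assembles $w_j$ from $x_1,\dots,x_{j-1}$, and the sample has $x_i=y_i$.

Use the complete graph. On every input, $k=1$ and exactly half of the predictions are $1$, so (7) gives $d=0$. The dependence stability is therefore $\{0,1/N,0,0\}$. Each prediction, as a function of $\theta$, is a threshold or its complement. Two such functions realize at most three patterns, so $d_\Theta=1$.

For fixed $\theta$, each prediction is determined by earlier labels. The losses are therefore independent fair bits. They satisfy (1) with $d=\varepsilon=0$, and $R(M_\theta)=1/2$.

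However, $\theta=(y_1,\dots,y_n)$ makes no error on the first $n$ objects, and its number of errors on the rest is binomial with parameters $n$ and $1/2$. Hence $\max_M\{R(M)-\hat R(M)\}\ge1/4$ with probability at least $1/2$. For fixed $\delta<1/2$, the error terms in (5) tend to zero as $N\to\infty$, so (5) fails for large $N$. ∎
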